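# LIMITS OF NECESSARY OPTIMALITY CONDITIONS FOR FREE KNOTS LINEAR SPLINES: THE BIVARIATE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationarity in Chebyshev approximation by univariate linear splines with free knots can be verified by counting alternance points. We show that this does not extend to two variables when irregular maximal deviation points are present. First, we construct a piecewise linear function with a best approximation by four linear pieces whose stationarity is not certified by any finite set of maximal deviation points. Second, we prove that verifying stationarity, for piecewise linear functions and an unbounded number of pieces, is complete for the universal theory of the reals. The lower bound holds for convex splines whose pieces are congruent squares, and for every necessary optimality condition which implies stationarity. We also construct nonstationary splines for which every improvement with rational coefficients needs superpolynomially many digits.

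**Key words:** *nonsmooth optimisation, bivariate linear spline, alternance, stationarity, existential theory of the reals*

**Mathematics Subject Classification:** *41A15, 41A50, 49J52, 68Q17*

## 1 Introduction

An alternance theorem reduces an optimality condition to the inspection of a few points where the deviation is maximal. Such theorems provide the stopping criteria of Remez-type algorithms.

Sukhorukova [10] wrote a univariate linear spline as a max–min of linear functions and divided its maximal deviation points into regular and irregular ones. She proved that three regular alternance points in one piece imply stationarity. She listed general irregular points, higher dimensions and a Remez-type algorithm among the directions for further research. Sukhorukova and Ugon [11] later characterised stationarity in one variable by alternance. In several variables, finite criteria are known for approximation from linear spaces [5, 12].

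In this paper we show that the distinction between regular and irregular points determines how far this approach extends. In two variables the regular case still has a four-point criterion. In the irregular case a continuum of points may be needed, and verification is as hard as deciding that a system of polynomial inequalities has no real solution. Our splines are convex. The approximated functions are continuous and piecewise linear, and have whole segments of irregular points.

The closest lower bounds known to us are of two kinds. Testing first order minimality of piecewise affine functions of many variables is coNP-hard [13]. Some global problems, such as finding nested polytopes [3] and training neural networks [2], are complete for the existential theory of the reals. Here the second kind of hardness appears already in the first order condition at a given spline. The idea of obtaining a nonlinear inequality from a segment which two objects must cover jointly comes from the art gallery problem [1]. Repeated squaring is a standard source of large coordinates [6, 7].

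Section 2 contains definitions and the results we use. In section 3 we construct functions with prescribed maximal deviation points. Section 4 treats finite criteria (theorem 4.2), and section 5 treats the complexity of verification (theorems 5.5 and 5.7). Section 6 gives conclusions and open questions.

## 2 Preliminaries

### 2.1 Definitions

Let $\Omega\subset\mathbb R^2$ be a closed rectangle, $\|\cdot\|$ the uniform norm on $\Omega$, and $f$ a continuous function. Distances in $\mathbb R^2$ are taken in the maximum norm. As in [10], linear functions may have a constant term.

For a tuple $C=(\ell_1,\dots,\ell_n)$ of linear functions and a compact set $X\subset\Omega$ put
$$S(C,t)=\max_i\ell_i(t),\qquad \Psi_X(C)=\max_{t\in X}|S(C,t)-f(t)|,\qquad \Psi=\Psi_\Omega .$$
Minimising $\Psi$ is the bivariate form of problem (3.1) of [10], with one function under each minimum. We denote by $C^*$ the tuple under examination, assume that its functions are distinct, and put $s=S(C^*,\cdot)$. A function $\ell_i$ is *active* at $t$ if $\ell_i(t)=s(t)$. Directions are tuples $H=(h_1,\dots,h_n)$ of linear functions, and $\|H\|=\max_i\|h_i\|$.

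**Definition 2.1.** The tuple $C^*$ is *stationary* if
$$\liminf_{\tau\downarrow0}\frac{\Psi(C^*+\tau H)-\Psi(C^*)}{\tau}\ge0\quad\text{for all }H.$$

For quasidifferentiable $\Psi$ this is the inclusion $-\overline\partial\Psi(C^*)\subset\underline\partial\Psi(C^*)$ used in [10, 11].

**Definition 2.2.** A point where $|s-f|=\Psi(C^*)$ is a *maximal deviation point*. It is *irregular* if $s-f<0$ there and at least two functions are active. Otherwise it is *regular*.

**Definition 2.3.** The class $\mathcal S_n$ consists of the continuous functions $g$ on $\Omega$ for which there are at most $n$ linear functions (*components*) such that at every point $g$ equals one of them.

This class contains every max–min of $n$ linear functions. Clearly,
$$s\text{ is best in }\mathcal S_n\ \Rightarrow\ C^*\text{ is a local minimiser of }\Psi\ \Rightarrow\ C^*\text{ is stationary}.$$

### 2.2 Existing Results

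For univariate linear splines the criterion of [11] asks for $k$ successive intervals containing $k+l+2$ alternance points. Here $l$ is the number of nonsmooth knots inside their union, and its end points count only if they are regular. Thus at most $2n+1$ points are involved for $n$ pieces.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. Their complements form the class $\forall\mathbb R$, the universal theory of the reals. One has $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$ (see [7]). We use the following two theorems.

**Theorem 2.4 (Mnëv [8], Shor [9]; see also [7]).** *Given a nonzero orientation for every triple of indices, it is $\exists\mathbb R$-complete to decide whether there are points in the plane having these orientations.*

**Theorem 2.5 (Erickson, van der Hoog, Miltzow [4]).** *A problem belongs to $\exists\mathbb R$ if and only if its positive instances have real certificates which can be verified in polynomial time on a real RAM.*

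## 3 Functions with Prescribed Maximal Deviation Points

### 3.1 Patterns

**Definition 3.1.** A *pattern* for $C^*$ is a finite family of disjoint subsets $K$ of the interior of $\Omega$, called *elements*, with signs $\sigma_K$. Each element is of one of two kinds:

- a point at which exactly one function $\ell_i$ is active, with $\sigma_K=\pm1$;
- a closed segment, with $\sigma_K=-1$, on which two functions $\ell_i,\ell_j$ are strictly larger than all the others, satisfy $|\ell_i-\ell_j|\le1$, and are equal at one point at least.

We write $I(K)$ for $\{i\}$ or $\{i,j\}$ respectively. Every $\ell_i$ must be active at some point element.

For a point element $K=\{t\}$ put $F_K(H)=\sigma_Kh_i(t)$. For a segment put
$$F_K(H)=\max_{K}\Big(\frac{\ell_i+\ell_j}{2}-\max\{\ell_i+h_i,\ \ell_j+h_j\}\Big).\tag{3.1}$$
Let $F=\max_KF_K$. If $\ell_i=\ell_j$ on the whole segment $K$, then $F_K(H)<0$ means that $\max\{h_i,h_j\}>0$ on $K$.

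### 3.2 Realisation

**Lemma 3.2.** *For every pattern and every $\beta>0$ there is a continuous piecewise linear $f$ with $\|s-f\|=1$ and the following properties.*

*(a) The maximal deviation points are the point elements and the points of the segments where $\ell_i=\ell_j$. The deviation there is $\sigma_K$.*

*(b) $\Psi(C^*+H)=1+F(H)$ for all sufficiently small $H$.*

*(c) If $g\in\mathcal S_n$ and $\|g-f\|<1$, then the components of $g$ are $\ell_i+h_i$, $i=1,\dots,n$, where $\|H\|\le\beta$ and $1+F(H)\le\|g-f\|$.*

*For rational data, $f$ can be computed in polynomial time.*

*Proof.* Choose disjoint open convex neighbourhoods $V_K\subset\Omega$ of the elements, and decrease $\beta$, so that
$$\ell_i>\ell_k+2\beta\ \text{ on }V_K\quad(i\in I(K),\ k\notin I(K)),\qquad \|\ell_i-\ell_k\|>2\beta\quad(i\ne k).\tag{3.2}$$
In each $V_K\setminus K$ choose a closed square on which $s$ is linear, and divide it into $n^2\times n^2$ equal cells. Call the corners of the cells *test points* of sign $+1$, and their centres test points of sign $-1$. Choose $\varepsilon\in(0,1/2)$ so that any linear function bounded in modulus by $3\varepsilon$ on a cell has norm at most $\beta$.

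Put $\omega_K=1$ for point elements, $\omega_K=1-|\ell_i-\ell_j|/2$ for segments, and $\omega_K=1-\varepsilon$ for test points. Define $f$ by
$$s(t)-f(t)=\sum_K\sigma_K\big(\omega_K(t)-\operatorname{dist}(t,K)/\rho\big)_+,$$
where the sum runs over elements and test points. Take $\rho$ so small that their closed $\rho$-neighbourhoods are disjoint and that of each element $K$ lies in $V_K$. Require also $1/\rho\ge3R+1$, where $R$ is a common Lipschitz constant of the $\ell_i$. Then (a) holds.

All these choices are governed by polynomially many linear inequalities, and each summand has a bounded number of pieces. Hence the construction takes polynomial time.

(b) Let $D=S(C^*+H,\cdot)-s$. For small $H$ we have $\|D\|\le\varepsilon/2$, and $\omega_K+\sigma_KD$ has Lipschitz constant at most $1/\rho$. Therefore, if $t$ is within $\rho$ of an element $K$ and $t'$ is a nearest point of $K$, then
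$$|S(C^*+H,t)-f(t)|\le\max\{1-\varepsilon/2,\ \omega_K(t')+\sigma_KD(t')\}.\tag{3.3}$$
At all other points the left-hand side is at most $1-\varepsilon/2$. On $K$ itself, $\omega_K+\sigma_KD$ equals $\sigma_K(S(C^*+H,\cdot)-f)$, and its maximum is $1+F_K(H)\ge1-\varepsilon/2$. This proves (b).

(c) Distinct components of $g$ coincide along at most $n(n-1)/2$ lines. Each line meets the interiors of fewer than $2n^2$ cells of a chosen square. Hence each square has a cell on which $g$ equals a single component.

Suppose that $s=\ell_i$ on this cell. Since $\|g-f\|<1$, we have $g-\ell_i<\varepsilon$ at its corners and $g-\ell_i>-\varepsilon$ at its centre. Thus $|g-\ell_i|\le3\varepsilon$ on the cell, and the component is within $\beta$ of $\ell_i$. Every index $i$ occurs in this way. By (3.2), $g$ has exactly one component $\ell_i+h_i$ within $\beta$ of each $\ell_i$, and no others.

On $V_K$ the components with indices in $I(K)$ are strictly larger than the rest. The function $g$ equals one of them on a cell, so by connectedness it equals one of them at every point of $V_K$. Consequently $g=\ell_i+h_i$ at a point element, and $g\le\max\{\ell_i+h_i,\ell_j+h_j\}$ on a segment. In both cases $\max_K\sigma_K(g-f)\ge1+F_K(H)$. □

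## 4 Finite Criteria

### 4.1 Regular Maximal Deviation Points

We record for comparison a routine combination of the arguments of [10] and [12]. Let $E_i^+$ and $E_i^-$ be the sets of maximal deviation points of each sign at which $\ell_i$ is active.

**Proposition 4.1.** *Suppose that $\Psi(C^*)>0$ and all maximal deviation points are regular. Then $C^*$ is stationary if and only if $\operatorname{co}E_i^+\cap\operatorname{co}E_i^-\ne\emptyset$ for some $i$. At most four points are needed to exhibit this intersection.*

*Proof.* For tuples near $C^*$, the function $\Psi$ is the maximum of the expressions $\ell_i(t)-f(t)$, $t\in\Omega$, and $f(t)-\ell_i(t)$, with $t$ in a small compact neighbourhood of $E_i^-$. By Danskin's formula, its derivative in the direction $H$ is the largest value of $h_i$ on $E_i^+$ and of $-h_i$ on $E_i^-$, over all $i$. The $h_i$ are independent, so the derivative can be negative exactly when every pair $E_i^+,E_i^-$ is strictly separable. The last statement is Kirchberger's theorem in the plane. □

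### 4.2 Irregular Maximal Deviation Points

Let $\Omega=[-4,4]^2$ and $s(t)=|t_1|+|t_2|=\max\{\pm t_1\pm t_2\}$. Consider the pattern consisting of

- the four positive points $(\pm1,\pm1)$;
- the two negative points $(1/2,5/4)$ and $(5/4,1/2)$;
- the four segments of the coordinate axes on which $3/2\le s\le3$.

Let $\Gamma$ be the union of the segments, and take $f$ from lemma 3.2. The irregular points are exactly the points of $\Gamma$.

For $\lambda\in[1/3,2/3]$ consider the rhombus
$$\lambda|t_1|+(1-\lambda)|t_2|=1.\tag{4.1}$$
Each side passes through a positive point, and the vertices sweep out $\Gamma$ as $\lambda$ varies.

**Theorem 4.2.** *The spline $s$ is a best approximation to this $f$ from $\mathcal S_4$, with error $1$. However, for every compact $X\subset\Omega$ which does not contain all of $\Gamma$, there are $H$ and $c>0$ such that*
$$\Psi_X(C^*+\tau H)\le1-c\tau\quad\text{for all small }\tau>0.$$
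*In particular, $C^*$ is stationary for $\Psi$, but is not stationary for $\Psi_X$ when $X$ is any nonempty finite set of maximal deviation points.*

*Proof.* 1. Suppose that $s$ is not best. By lemma 3.2(c), $F(H)<0$ for some $H$. At each vertex of (4.1), the function $h_k$ of an adjacent quadrant is positive. No $h_k$ is positive at both ends of its side, since it is negative at a point between them. There are four vertices and four sides, so every $h_k$ is positive at exactly one end of its side.

Let $h$ be the function of the first quadrant. The conditions $h(1/\lambda,0)>0$ and $h(0,1/(1-\lambda))>0$ partition $[1/3,2/3]$ into two relatively open sets. One of them is the whole interval, so $h(3,0)>0$ or $h(0,3)>0$. But $h$ is positive at both negative point elements, and
$$(1,1)=\tfrac45\big(\tfrac12,\tfrac54\big)+\tfrac15(3,0)=\tfrac45\big(\tfrac54,\tfrac12\big)+\tfrac15(0,3).$$
This contradicts $h(1,1)<0$.

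2. Since $X$ is closed, it misses a ball of radius $2\gamma$ about a vertex $p_0$ of a rhombus (4.1) with $1/3<\lambda<2/3$. Take $\gamma$ small, and let $E'$ be the union of the elements with the open ball of radius $\gamma$ about $p_0$ removed.

Number the vertices cyclically as $p_0,\dots,p_4=p_0$, and let $Q_k$ be the closed quadrant containing $p_{k-1}$ and $p_k$. Let $g_k$ be the linear function which equals
$$\pm\big(1-\lambda|t_1|-(1-\lambda)|t_2|\big)$$
on $Q_k$, with the plus sign in the two quadrants where $t_1t_2\ge0$. Let $A_k$ be the set of negative points of $E'\cap Q_k$ at which $g_k\ge0$. The sets $A_k$ cover the negative points of $E'$. Indeed, adjacent $g_k$ are opposite on $\Gamma$, and the values at the two negative point elements are $(3\lambda-1)/4>0$ and $(2-3\lambda)/4>0$.

We construct $h_1,\dots,h_4$ in turn. For $k>1$, first delete from $A_k$ an open neighbourhood of $p_{k-1}$ in $\Gamma$ on which $h_{k-1}>0$. For $k=1$ the point $p_0$ is already absent. The remaining set is compact, and its convex hull meets the line $g_k=0$ at most in $p_k$. This hull therefore misses the positive point of $Q_k$, which lies on that line. Choose $h_k$ positive on the hull and negative at that point. For $k\le3$ we have $h_k(p_k)>0$, so the construction can continue.

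At every negative point of $E'$, the function $h_k$ of some quadrant containing it is now positive. By compactness, $\Psi_{E'}(C^*+\tau H)\le1-c\tau$ for some $c>0$ and all small $\tau$. If $t\in X$ is at distance less than $\min\{\gamma,\rho\}$ from an element, then its nearest points in that element lie in $E'$, and (3.3) gives the required bound at $t$. On the rest of $X$, $|s-f|$ is bounded by a constant smaller than $1$. □

Thus a criterion which establishes stationarity from the data at finitely many maximal deviation points must reject some best approximations.

## 5 Complexity of Verification

### 5.1 An Auxiliary System

**Definition 5.1.** A *block system* in the unknowns $x_3,\dots,x_q$ consists of homogeneous linear inequalities $L(x)>0$ with rational coefficients and, for certain disjoint blocks $\{i,i+1,i+2,i+3\}$, the conditions
$$\max\{x_i+\lambda x_{i+1},\ x_{i+3}+\lambda x_{i+2}\}>0\quad\text{for all }\lambda\in[0,1].\tag{5.1}$$
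Each $L$ is scaled so that the moduli of its coefficients sum to at most $1$.

**Lemma 5.2.** *Solvability of block systems is $\exists\mathbb R$-hard.*

*Proof.* Orientations are signs of quadratic forms in the coordinates and do not change under translation. By theorem 2.4, it is $\exists\mathbb R$-hard to decide whether given quadratic forms are all positive at some vector $z$ with positive entries.

Introduce positive unknowns $e,z_{ij}^-,z_{ij}^+$ with $z_{ij}^-e<z_iz_j<z_{ij}^+e$. In each form replace $z_iz_j$ by $z_{ij}^-$ if its coefficient is positive, and by $z_{ij}^+$ otherwise. Solvability is unchanged. The system now consists of homogeneous linear inequalities and inequalities $bc<ad$ between positive unknowns.

The inequality $bc<ad$ is equivalent to
$$\max\{(1-\lambda)a-\lambda b,\ \lambda d-(1-\lambda)c\}>0\quad\text{for all }\lambda\in[0,1].\tag{5.2}$$
Indeed, the first expression decreases and vanishes at $\lambda=a/(a+b)$, while the second increases and equals $(ad-bc)/(a+b)$ there.

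Replace $bc<ad$ by a new block satisfying (5.1) and
$$x_i<a,\qquad x_i+x_{i+1}<-b,\qquad x_{i+3}<-c,\qquad x_{i+3}+x_{i+2}<d.$$
These conditions imply (5.2). Conversely, if (5.2) holds, then (5.1) holds whenever the four inequalities are sufficiently close to equalities. □

### 5.2 Construction of the Spline and the Pattern

Fix a block system. We shall encode its unknowns in the rows of a grid and its linear inequalities in the columns.

Add two unknowns $x_1,x_2$ and put $w=x_1-x_2$. Let $M_1,\dots,M_r$ be the forms
$$L(x)-w\ \ (\text{for each }L),\qquad x_2\pm x_i\ \ (3\le i\le q),\qquad 2x_2-x_1.\tag{5.3}$$
Put $m=q+r$, add unknowns $x_{q+1},\dots,x_m$, and make the invertible substitution $y_i=x_{i-1}+x_i$, where $x_0=0$.

Choose a positive integer $\Lambda$ such that $M_k=\Lambda(P_k-N_k)$ for all $k$, where $P_k$ and $N_k$ are linear forms in $y_1,\dots,y_q$, each with nonnegative coefficients summing to at most $1$. Define
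$$T_k=\tfrac12(P_k+y_{q+k}),\qquad T_{-k}=-\tfrac12(N_k+y_{q+k}),\qquad k=1,\dots,r.$$
Then
$$M_k=2\Lambda(T_k+T_{-k}),\qquad T_j=\sum_{i=1}^m\theta_{ij}y_i,\qquad |\theta_{ij}|\le\tfrac12,\qquad j\theta_{ij}\ge0.\tag{5.4}$$
Finally, put
$$Z=10^4\Lambda m^5,\qquad \delta=\frac1{8Z},\qquad \beta=\frac\delta2.$$

Let $\Omega$ be the union of the squares $Q_{ij}$ of side $2$ with centres $(2j,2i)$, where $1\le i\le m$ and $|j|\le r$. For a square $Q$ with centre $c_Q$ put
$$\ell_Q(t)=\langle c_Q,t\rangle-\tfrac12\langle c_Q,c_Q\rangle.$$
The convex spline $s=\max_Q\ell_Q$ equals $\ell_Q$ exactly on $Q$. We call it a *grid spline*. Write directions as
$$h_Q(t)=-\alpha_Q+\langle G_Q,t-c_Q\rangle,\qquad G_{Q_{ij}}=(u_{ij},v_{ij}).$$

Every centre $c_Q$ is a positive point of the pattern. To *impose* an inequality $\langle G_Q,p\rangle>0$, we scale $p$ to have maximum norm $1/2$ and make $c_Q+p$ a negative point.

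Let $Q'$ be the right or upper neighbour of $Q$. A *link* is a segment $\{t_0+\nu d:|\nu|\le\delta\}$, where $t_0$ lies on the common side and $d$ has component $1$ in the direction from $Q$ to $Q'$. Unless stated otherwise, $d$ is perpendicular to the side. The point $c_Q+(\theta,1)$ of a horizontal side is said to have *offset* $\theta$.

The pattern is completed as follows.

1. Place a link at the midpoint of every interior vertical side.
2. In each column $j\ne0$, place a link with offset $\theta_{ij}$ between rows $i-1$ and $i$, for $2\le i\le m$. Impose $v_{1j}<\theta_{1j}u_{1j}$ and $v_{mj}>0$.
3. For each block, place links with offset $1/2$ in column $0$ between rows $i,i+1$ and between rows $i+2,i+3$. Add the segment of offsets $[-1/2,0]$ on the side between rows $i+1,i+2$ of this column. Impose $v_{i0}<0$ and $v_{i+3,0}>0$.
4. Between $Q_{10}$ and $Q_{20}$ place a link with offset $0$ and $d=(-Z,1)$. Impose $u_{10}>v_{10}$ and $v_{20}>u_{20}>0$.

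These elements are disjoint. At a point with tangential and normal coordinates $\theta,\nu$ relative to the midpoint of a side, the functions of the two adjacent squares exceed all others when $|\theta|+|\nu|<1$. Hence definition 3.1 is satisfied. Let $f$ be given by lemma 3.2 for this pattern and this $\beta$.

For a link $K$ put $A=h_Q(t_0)$, $B=h_{Q'}(t_0)$, $a=\langle G_Q,d\rangle$ and $b=\langle G_{Q'},d\rangle$. Along the link $\ell_{Q'}-\ell_Q=2\nu$. If $\|H\|\le\beta$, then all of $|u_{ij}|,|v_{ij}|,|A|,|B|$ are at most $\beta$, and $|a|,|b|\le1/8$. Therefore
$$F_K(H)=-\min_{|\nu|\le\delta}\max\{A-(1-a)\nu,\ B+(1+b)\nu\}=-\frac{(1+b)A+(1-a)B}{2+b-a},\tag{5.5}$$
because the two expressions are equal at $\nu=(A-B)/(2+b-a)\in[-\delta,\delta]$.

To first order, a link requires $A+B>0$. The slanted link in item 4 will absorb the second order terms of all other links.

### 5.3 From Solutions to Descent Directions

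**Lemma 5.3.** *If the block system is solvable, then $C^*$ is not stationary.*

*Proof.* Extend a solution by choosing $x_2>\max_{3\le i\le q}|x_i|$ and $x_1$ slightly larger than $x_2$. Then all $M_k$ are positive. Put $y_{q+k}=-(P_k+N_k)/2$, so that $T_{\pm k}=M_k/(4\Lambda)>0$.

For a small $\kappa>0$ put $u_{ij}=x_i-j\kappa$. In the columns $j\ne0$ define recursively
$$v_{ij}=v_{i-1,j}+\theta_{ij}(u_{i-1,j}+u_{ij})-\kappa,\qquad u_{0j}=v_{0j}=0.$$
Then $v_{mj}\to T_j>0$ as $\kappa\to0$. In column $0$ choose $x_1>v_{10}>v_{20}>x_2$, and for each block put
$$v_{i0}=-\kappa,\qquad v_{i+1,0}=\frac{x_i+x_{i+1}}2-2\kappa,\qquad v_{i+2,0}=-\frac{x_{i+2}+x_{i+3}}2+2\kappa,\qquad v_{i+3,0}=\kappa.$$
The remaining $v_{i0}$ are zero.

Take $\alpha_Q=0$ for the moment. All imposed inequalities hold, and $A+B>0$ on every link. On the segment in item 3, at offset $(\lambda-1)/2$, the two functions $h_Q$ equal
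$$\tfrac12(x_i+\lambda x_{i+1})-2\kappa\quad\text{and}\quad\tfrac12(x_{i+3}+\lambda x_{i+2})-2\kappa.$$
By (5.1), their maximum is positive for small $\kappa$.

These strict inequalities persist when all $\alpha_Q$ are given a sufficiently small positive value. By (5.5), there is then $c>0$ with $F(\tau H)\le-c\tau$ for small $\tau>0$. Lemma 3.2(b) completes the proof. □

### 5.4 From Better Splines to Solutions

**Lemma 5.4.** *Suppose that $\|H\|\le\beta$ and $F(H)<0$. Put $x_i=u_{i0}$ and $w=x_1-x_2$. Then $w>-2F(H)$, and the block system has a solution $\hat x$ with $|\hat x_i|\le1$ and $L(\hat x)>w/2$ for each of its forms $L$.*

*Proof.* All $\alpha_Q$ are positive, so all imposed inequalities hold. By (5.5), every link satisfies
$$(1+b)A+(1-a)B>0.\tag{5.6}$$
This remains true if $A$ and $B$ are increased, so we may omit the terms $-\alpha_Q$. Put $\mu=\max_i|x_i|\le\beta$.

*1. The slanted link.* Write $v_i=v_{i0}$. We have $x_1>v_1$ and $v_2>x_2>0$, and (5.6) reads
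$$(1+v_2-Zx_2)v_1>(1-v_1+Zx_1)v_2.$$
Both brackets are positive, so $v_1>0$. Moreover,
$$v_1-v_2>Z(x_1v_2+x_2v_1)-2v_1v_2>(Z-2)v_1v_2.$$
Hence $x_1>v_1>v_2>x_2>0$ and
$$w>(Z-2)x_2^2.\tag{5.7}$$
The negative point of $Q_{10}$ gives $-F(H)<(x_1-v_1)/2<w/2$.

*2. The rows.* For $u=u_{ij}$ and $u'=u_{i,j+1}$, inequality (5.6) gives $u-u'+2uu'>0$. Thus $u'<u/(1-2u)$ and $u>u'/(1+2u')$. Iterating these increasing maps from column $0$, we find that $u_{ij}$ is smaller than $x_i/(1-2jx_i)$ for $j>0$, and larger than it for $j<0$. This fraction differs from $x_i$ by at most $4m\mu^2$. By (5.4),
$$\theta_{kj}u_{ij}\le\theta_{kj}x_i+2m\mu^2\qquad\text{for all }i,k\text{ and }j\ne0.\tag{5.8}$$

*3. The columns.* Fix $j\ne0$. Write $v_i=v_{ij}$, $v_0=0$ and $V=\max_i|v_i|$. For the link between rows $i-1$ and $i$ we have $a=v_{i-1}$ and $b=v_i$. By (5.8), we may replace $A$ and $B$ in (5.6) by
$$v_{i-1}+\theta_{ij}x_{i-1}+2m\mu^2\quad\text{and}\quad-v_i+\theta_{ij}x_i+2m\mu^2.$$
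Both have modulus at most $V+\mu$. Consequently
$$v_i-v_{i-1}<\theta_{ij}y_i+\zeta,\qquad \zeta=4m\mu^2+2V(V+\mu).\tag{5.9}$$
The inequality imposed on $Q_{1j}$ gives (5.9) for $i=1$ as well.

Since $v_0=0<v_m$ and $|\theta_{ij}y_i|\le\mu$, summation from the two ends gives $V\le m(\mu+\zeta)$. As $V,\mu\le1/(8m)$, we have $\zeta\le\mu/2+V/(2m)$. Hence $V\le3m\mu$ and $\zeta\le28m^2\mu^2$. Summing (5.9) over all $i$ now yields
$$T_j>-\eta,\qquad \eta=28m^3\mu^2.\tag{5.10}$$

*4. Comparison of the errors with $w$.* By (5.4) and (5.10), $M_k>-2\Lambda\eta$ for all $k$. From (5.3) we obtain $|x_i|\le2x_2+2\Lambda\eta$ for $i\le q$. Together with $T_{\pm k}>-\eta$, this gives $|y_i|\le4x_2+6\Lambda\eta$ for all $i\le m$. Each $x_i$ is an alternating sum of $y_1,\dots,y_i$, so
$$\mu\le4mx_2+168\Lambda m^4\mu^2\le4mx_2+\mu/2.$$
Thus $\mu\le8mx_2$, and (5.7) implies
$$w/2>75\Lambda m^3\mu^2>2\Lambda\eta+2\mu^2.\tag{5.11}$$

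*5. The blocks.* Write $v_i=v_{i0}$ again. For the lower link of a block, (5.6) and $v_i<0$ give
$$\frac{v_{i+1}-x_{i+1}/2}{1+v_{i+1}}<\frac{v_i+x_i/2}{1-v_i}<\frac{x_i}2.$$
Therefore
$$v_{i+1}<\frac{x_i+x_{i+1}}{2-x_i}\le\frac{x_i+x_{i+1}}2+\mu^2.$$
The upper link gives the same inequalities with $(-v_{i+3},-v_{i+2},x_{i+3},x_{i+2})$ in place of $(v_i,v_{i+1},x_i,x_{i+1})$. Hence $-v_{i+2}<(x_{i+3}+x_{i+2})/2+\mu^2$.

The segment of the block requires
$$\max\{v_{i+1}+\theta x_{i+1},\ -v_{i+2}+\theta x_{i+2}\}>0\quad\text{for }\theta\in[-1/2,0].$$
Let $\hat x$ be obtained from $(x_3,\dots,x_q)$ by adding $2\mu^2$ to the first and last entries of each block. Taking $\theta=(\lambda-1)/2$, we see that $\hat x$ satisfies (5.1). Clearly $|\hat x_i|\le1$. Finally, by (5.3) and (5.11),
$$L(\hat x)\ge L(x)-2\mu^2>w-2\Lambda\eta-2\mu^2>w/2.\qquad\square$$

### 5.5 The Lower Bounds

An *instance* consists of a rational rectangle, a rational tuple $C^*$, and a continuous piecewise linear $f$. The function $f$ is given by a triangulation with rational vertices and by its rational values there.

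**Theorem 5.5.** *Deciding whether $C^*$ is stationary in a given instance is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard even if $s$ is a grid spline and it is known that either $s$ is a best approximation from $\mathcal S_n$ or $C^*$ is not stationary.*

*Proof.* The instance of section 5.2 is computed in polynomial time. If the block system is solvable, then $C^*$ is not stationary, by lemma 5.3. If it is not solvable, then $s$ is best in $\mathcal S_n$, by lemmas 3.2(c) and 5.4. Hardness follows from lemma 5.2.

For membership, take a real direction $H$ as a certificate of nonstationarity. Consider the lines containing the edges of the triangulation and the lines $\ell_i+\tau h_i=\ell_j+\tau h_j$. The deviation is linear on each cell of their arrangement in $\Omega$, so $\Psi(C^*+\tau H)$ is attained at an intersection of two of them.

There are polynomially many intersections. Their coordinates, and the values of the linear functions at them, are rational functions of $\tau$ of bounded degree. The sign of such a function for small $\tau>0$ is determined by the lowest nonzero coefficients of its numerator and denominator. A real RAM can therefore compute the directional derivative in polynomial time and check that it is negative. Theorem 2.5 applies. □

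**Corollary 5.6.** *Any condition on instances which holds for all best approximations from $\mathcal S_n$ and implies stationarity is $\forall\mathbb R$-hard to verify. It has no polynomial-time checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$, and its failure has none unless $\mathrm{NP}=\exists\mathbb R$.*

Local optimality is one such condition. The next bound does not depend on any complexity assumption.

**Theorem 5.7.** *For every $k\ge1$ there is an instance of size polynomial in $k$, with a nonstationary grid spline of $n=O(k^2)$ pieces and error $1$, such that every $g\in\mathcal S_n$ satisfies*
$$\|g-f\|>1-2^{-2^k}.$$
*If $\|g-f\|<1$ and the components of $g$ have rational coefficients, then one of these coefficients has a denominator with at least $2^{k-1}$ binary digits.*

*Proof.* Consider positive unknowns $e,z_0,\dots,z_k$ with
$$2z_0<e,\qquad z_{l+1}e<z_l^2\quad(0\le l<k).$$
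This system is solvable, and every solution has $z_k<2^{-2^k}e$. Convert it into a block system as in lemma 5.2, keeping $z_k$ as one of the forms $L$. There are $O(k)$ unknowns and inequalities. By lemma 5.3, the resulting spline is not stationary.

Suppose that $\|g-f\|<1$. Lemmas 3.2(c) and 5.4 give
$$0<1-\|g-f\|\le-F(H)<w/2<\hat z_k<2^{-2^k}.$$
The functions $\ell_Q$ of column $0$ do not depend on $t_1$, so $x_1$ and $x_2$ are themselves coefficients of components of $g$. If they are rational, then $0<x_1-x_2<2^{1-2^k}$ forces the product of their denominators to exceed $2^{2^k-1}$. □

**Remark 5.8.** For a finite data set, nonstationarity belongs to NP. One chooses an active function at each irregular point and solves a system of linear inequalities for $H$. The step from coNP to $\forall\mathbb R$ in theorem 5.5 thus comes from approximating on a continuum.

## 6 Conclusions and Further Research Directions

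The regular case of [10] extends to convex bivariate splines, with four points in place of three. The irregular case has no finite criterion, already for four pieces. For piecewise linear functions and an unbounded number of pieces, stationarity is $\forall\mathbb R$-complete, and no stronger necessary condition avoids this lower bound. Moreover, no polynomial-time Remez-type step which outputs coefficients as binary fractions can improve every nonstationary spline without adding components.

The following questions remain open:

- the complexity of verification when $f$ is smooth, since our construction uses the kinks of $f$;
- the complexity of verifying stationarity up to a prescribed tolerance;
- conditions on the irregular points under which a finite bivariate criterion exists.
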